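# Linear Model Selection by Leaving Out Neighbors

Claude

*Autonomous unpublished manuscript*

Cross-validation is commonly held to identify the smallest correct linear model only if $n_v/n\to1$, where $n_v$ of the $n$ observations are reserved for validation. We ask whether this remains true when the splits may depend on the responses. For a fixed number of predictors, finite error variance, and mild design conditions, it does not. If the validation sets partition the data into groups of neighbors in the joint space of predictors and response, then the ordinary criterion is consistent whenever $n_v\to\infty$ and $n_v/n\to0$. This is Shao's (1993) condition with the two parts of the sample interchanged. Both conditions are cases of one law, which also makes $K$-fold cross-validation consistent. For fixed $n_v$, neighbor splits are asymptotically optimal among all splits that validate each observation equally often. For a normal design with polynomially many predictors, normal errors, models of bounded size, and neighbors defined separately for each model, there is a sharp threshold at $n_v=\log p$.

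KEY WORDS: Balanced incomplete; Consistency; Data splitting; Design effect; Stratification.

## 1. INTRODUCTION

Leave-one-out cross-validation behaves like the AIC (Stone 1977) and retains redundant predictors with positive limiting probability. Shao (1993) removed this defect by averaging over a balanced collection of splits whose construction sets have size $n_c=n-n_v$, where

$$n_c\to\infty\quad\text{and}\quad n_c/n\to0. \tag{1.1}$$

He also argued that $n_c/n\to0$ is necessary. Zhang (1993) and Shao (1997) identified the implicit penalty as $1+n/n_c$ per parameter, and Yang (2007) proved that (1.1) is necessary and sufficient in a normal location problem. See Arlot and Celisse (2010) for a survey. Lei (2020) obtained consistency at conventional splitting ratios by changing the selection rule: he tests the candidates and takes the smallest one not rejected.

In these results the splits ignore the responses. Shao's splits are moreover balanced in two senses: all observations are left out equally often, and so are all pairs. Is (1.1) a property of cross-validation, or only of such splits? We keep the criterion, the selection rule, and the first balance condition, and change only which observations are left out together.

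We first show that, when the construction sets resemble the full design, $n_v/n\to1$ is necessary if the splits ignore the responses (for normal errors), and also if they balance pairs. When both restrictions are dropped, the picture changes. Suppose that the data are arranged in groups of $k$ neighbors in $(x,y)$ space and that groups are never broken by a split. Under the conditions of Theorem 2, (1.1) is then replaced by the same condition on $n_c/k$, the number of *groups* in a construction set. Leaving out one group at a time gives consistency when

$$n_v\to\infty\quad\text{and}\quad n_v/n\to0, \tag{1.2}$$

however slowly $n_v$ grows. For fixed $n_v$ the penalty is $2n_v$ per parameter, and no splits obeying the first balance condition do better. Thus leaving out two neighbors has the same limiting effect as leaving out two-thirds of the sample in Shao's manner.

Several earlier ideas are related. Deleting neighbors in time or space is a standard protection against correlated errors (Burman, Chow, and Nolan 1994; Racine 2000; Wood 2024). Those neighborhoods do not involve the responses, so with independent normal errors they fall under our negative result. Folds that *separate* neighbors were proposed by Zeng and Martinez (2000) and Vakayil and Joseph (2022). Moreno-Torres, Sáez, and Herrera (2012) compared such folds empirically with folds that keep neighbors together, viewing the latter as a source of error in assessing classifiers. The variance inflation that we exploit is the design effect of cluster sampling (Kish 1965). We know of no earlier consistency or optimality theory for model selection with such splits.

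## 2. MODELS, SPLITS, AND THE IMPLICIT PENALTY

Let

$$y_i=x_i'\beta+e_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\beta\ne0$ is a fixed $p$ vector and the $e_i$ are iid with mean 0 and variance $0<\sigma^2<\infty$. Except in Section 4.2, $p$ is fixed and the design matrix $X$ is nonrandom and satisfies

$$\liminf_n\lambda_{\min}(X'X/n)>0, \tag{2.2}$$

$$\lim_{M\to\infty}\sup_n\frac1n\sum_i\|x_i\|^2\,1(\|x_i\|>M)=0. \tag{2.3}$$

These conditions hold almost surely for iid predictors with a finite nonsingular second moment matrix. They imply that $X'X=O(n)$ and that the leverages $w_i=x_i'(X'X)^{-1}x_i$ tend to 0 uniformly.

A nonempty $\alpha\subset\{1,\dots,p\}$ defines a model $\mathcal M_\alpha$ of dimension $d_\alpha$. Its design matrix is $X_\alpha$, with rows $x_{i\alpha}'$ and projection matrix $P_\alpha$. Its full-sample least squares residuals are $r_{i\alpha}$, with sum of squares $\mathrm{RSS}_\alpha$. Following Shao, $\mathcal M_\alpha$ is in Category II if $\alpha$ contains the support $\alpha_*$ of $\beta$, and in Category I otherwise. The optimal model is $\mathcal M_*=\mathcal M_{\alpha_*}$, of dimension $d_*$.

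Let $\mathcal B$ be a list of $b$ validation sets of size $n_v$. The cross-validation criterion is

$$\hat\Gamma_\alpha=\frac1{n_vb}\sum_{s\in\mathcal B}\|y_s-\hat y_{\alpha,s^c}\|^2, \tag{2.4}$$

where $\hat y_{\alpha,s^c}$ predicts $y_s$ from the least squares fit of $\mathcal M_\alpha$ to the observations outside $s$. A model is *selected* if it is the unique minimizer of (2.4). The *error rate* is the probability that $\mathcal M_*$ is not selected, and a method is *consistent* if its error rate tends to 0. We call $\mathcal B$

- *regular* if every $i$ lies in the same number of its sets;
- *balanced* if it is regular and the same is true of every pair;
- *blind* if it is independent of $e=(e_1,\dots,e_n)'$.

Put $H_\alpha=X_\alpha'X_\alpha$, $C_{\alpha,s}=\sum_{i\notin s}x_{i\alpha}x_{i\alpha}'$, and $g_{\alpha,s}=\sum_{i\in s}x_{i\alpha}r_{i\alpha}$. We drop $\alpha$ for the largest model. Deleting $s$ changes the estimate by $-C_{\alpha,s}^{-1}g_{\alpha,s}$. Expanding the square in (2.4) therefore gives, for every regular $\mathcal B$ with nonsingular $C_{\alpha,s}$,

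$$n\hat\Gamma_\alpha=\mathrm{RSS}_\alpha+\frac n{n_vb}\sum_{s\in\mathcal B}g_{\alpha,s}'M_{\alpha,s}\,g_{\alpha,s},\qquad M_{\alpha,s}=C_{\alpha,s}^{-1}+C_{\alpha,s}^{-1}H_\alpha C_{\alpha,s}^{-1}. \tag{2.5}$$

The second term is nonnegative, and we call it the *penalty*. Note that (2.5) is algebraic and holds even if $\mathcal B$ depends on $y$.

If $\mathcal B$ is balanced and the vectors $f_i$ sum to 0, then counting pairs gives

$$\frac1b\sum_{s\in\mathcal B}\Big\|\sum_{i\in s}f_i\Big\|^2=\frac{n_vn_c}{n(n-1)}\sum_i\|f_i\|^2. \tag{2.6}$$

The right side is also $E\|\sum_{i\in s}f_i\|^2$ for a uniformly random $s$.

Some results require the construction sets to resemble the full design:

$$\max_{s\in\mathcal B}\|C_s/n_c-H/n\|=o_p(1). \tag{2.7}$$

The norm in (2.7) is $n_v/n$ times that in Shao's condition (3.11), so (2.7) is implied by his condition.

## 3. THE NEIGHBOR CROSS-VALIDATION METHOD: MOTIVATION AND THEORY

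### 3.1 Blind or Balanced Splits

Shao's argument for necessity treats a balanced collection with $C_s/n_c=H/n$ for all $s$, his condition (3.16). Applying (2.6) to the centered entries of $x_ix_i'$ shows that all the $x_ix_i'$ must then be equal. Hence no such collection exists when $X$ has rank 2 or more. His conclusion is nevertheless correct, and much more generally. Let $\kappa=\max_{s\in\mathcal B}\lambda_{\max}(C_s^{-1}H)$, with $\kappa=\infty$ if some $C_s$ is singular.

**Theorem 1.** Suppose that $d_*<p$ and let $1\le\Lambda<\infty$.

(a) If the errors are normal and $\mathcal B$ is blind, regular or not, then for every $n$ the error rate is at least
$$\tfrac1{60}\,P(\kappa\le\Lambda)\,P(\chi_1^2>1+\Lambda).$$

(b) Suppose that (2.2) and (2.3) hold and that $\mathcal B$ is balanced, blind or not. If $P(\kappa\le\Lambda)\to1$, then the error rate is at least
$$P\{\chi^2_1>(\Lambda+\Lambda^2)(d_*+1)\}+o(1).$$

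All proofs are in the Appendix. Under (2.2) and (2.7), $\kappa=(1+o_p(1))n/n_c$, so in either case consistency requires $n_v/n\to1$. In particular, clustering on the predictors alone cannot help. A successful method with smaller $n_v$ must use the responses and must leave some pairs out more often than others.

### 3.2 Neighbor Groups

To see how this might work, consider fitting a mean, with $\mathcal B$ a partition into many folds of size $n_v$. By (2.5), the penalty is about $2n_v/n$ times the between-fold sum of squares. For random folds that sum is about $\sigma^2n/n_v$, and the penalty is Akaike's $2\sigma^2$. If the folds consist of consecutive order statistics, then nearly all of the variation lies between folds, and the penalty is $2n_v\sigma^2$.

In regression the role of $y_i$ is played by the scores $x_ie_i$. These are unknown, but they are a continuous function of $z_i=(x_i',y_i)'$. Let $n=Nk$, where $k$ may depend on $n$; if necessary, discard the last few observations. For a partition into groups $G_1,\dots,G_N$ of size $k$ and for vectors $a_i$, write

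$$W(a)=\frac1n\sum_j\sum_{i\in G_j}\|a_i-\bar a_j\|^2,$$

where $\bar a_j$ is the mean over $G_j$. We speak of a *neighbor partition* if $W(z)=o_p(1)$.

One exists whenever $k/n\to0$. Let $q$ be the dimension of $z_i$ and let $L=\lceil N^{1/(q+2)}\rceil$. Divide the cube $[-\sqrt L,\sqrt L]^q$ into $L^q$ equal cells, form as many groups as possible within each cell, and group the remaining points arbitrarily. Lemma 1 shows that this *grid rule* works, and hence so does minimizing $W(z)$. Neither rule fits a model.

Now number the groups at random, independently of the data. Let $\mathcal D$ be any nonrandom regular collection of subsets of $\{1,\dots,N\}$ of size $N_v$, and put $N_c=N-N_v$. Take $\mathcal B$ to consist of the unions $\bigcup_{j\in t}G_j$, $t\in\mathcal D$. We call the resulting method the neighbor cross-validation, abbreviated NNCV. It has $n_v=kN_v$ and $n_c=kN_c$.

**Theorem 2.** Suppose that (2.2) and (2.3) hold, the groups form a neighbor partition, $N_c\to\infty$, and (2.7) holds.

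(a) The NNCV is consistent if $N_c/n\to0$.

(b) If $d_*<p$, then $N_c/n\to0$ is also necessary.

(c) Condition (2.7) holds automatically if $n_v/n\to0$, or if $\mathcal D$ is a partition into a fixed number $K\ge2$ of folds.

Three cases deserve mention.

1. With $k=1$ we recover Shao's condition (1.1).
2. With $N_v=1$ each validation set is a single group, and we write NNCV$(n_v)$. The conditions become (1.2), and nothing like (2.7) needs to be assumed.
3. With $K$ folds of groups the conditions are $k\to\infty$ and $k/n\to0$. Thus ten-fold cross-validation, with its usual ten fits per model, can be consistent.

The explanation is that a group of neighbors acts like one observation repeated $k$ times. A construction set of $n_c$ points then estimates $\beta$ only as well as $N_c$ independent points would. It is this effective size that must be large but negligible relative to $n$. Shao achieves this by withholding observations, and the NNCV by making them redundant.

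### 3.3 The Size of the Penalty

**Theorem 3.** Suppose that (2.2) and (2.3) hold and that $\mathcal M_\alpha$ is in Category II.

(a) Under the conditions of Theorem 2, if $\mathcal D$ is balanced, then
$$n\hat\Gamma_\alpha=\mathrm{RSS}_\alpha+\lambda_n\{d_\alpha\sigma^2+o_p(1)\},\qquad\lambda_n=k(1+n/n_c).$$
In particular, the NNCV$(n_v)$ has $\lambda_n\sim2n_v$.

(b) If $n_v/n\to0$, then, uniformly over all regular collections,
$$n(\hat\Gamma_\alpha-\hat\Gamma_*)\le\mathrm{RSS}_\alpha-\mathrm{RSS}_*+2n_v\{(d_\alpha-d_*)\sigma^2+o_p(1)\}.$$

(c) For fixed $n_v$, the error rate of any rule for choosing a regular collection is at least that of the NNCV$(n_v)$ minus $o(1)$. If $d_*<p$, then no such rule is consistent unless $n_v\to\infty$.

The competing rules in (c) may use the data and may even know $\beta$. By (a), leaving out $\frac12\log n$ neighbors at a time reproduces the penalty of the BIC (Schwarz 1978).

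## 4. FURTHER DISCUSSIONS

### 4.1 Separating the Neighbors

The same groups can be used in the opposite way, to make the folds as alike as possible. This is the aim of the stratified schemes cited in Section 1. Carried to the limit, it removes the penalty entirely.

**Theorem 4.** Suppose that (2.2) and (2.3) hold, and fix $K\ge2$. Take a neighbor partition with $k=K$. Independently for each group, assign its members at random to the $K$ folds, one to each fold. Then, whatever the value of $\beta$, $K$-fold cross-validation selects the largest model with probability tending to 1.

Hence the splitting ratio alone does not determine the behavior of cross-validation. With ten equal folds, the limiting probability of selecting $\mathcal M_*$, when $d_*<p$, can be 1 or 0.

### 4.2 Many Predictors

When $p$ is large, the points $z_i$ have no close neighbors. But $\mathcal M_\alpha$ involves only $(x_{i\alpha},y_i)$, and by (2.5) different models may be given different regular collections without affecting the term $\mathrm{RSS}_\alpha$.

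**Theorem 5.** Suppose that the entries of $X$ are iid $N(0,1)$ and that the errors are normal and independent of $X$. Let $p\to\infty$ with $\log p=O(\log n)$, and let $n_v\le n^{1/3}$. Suppose that the nonzero components of $\beta$ are fixed numbers $\beta_1,\dots,\beta_{d_*}$ and that the candidates are all models of dimension at most $D$, for a fixed $D>d_*$.

(a) Validate each $\mathcal M_\alpha$ by the NNCV$(n_v)$, with the grid rule applied to $(x_{i\alpha},y_i)$. The error rate tends to 0 if $\liminf n_v/\log p>1$, and to 1 if $\limsup n_v/\log p<1$.

(b) If $n_v\log n=o(p)$, then, with probability tending to 1, there is no regular collection that selects $\mathcal M_*$ when used for all the models.

The threshold in (a) corresponds to the $2\log p$ penalty of Foster and George (1994). Part (b) shows that it is essential to let the folds follow the model when $p$ is large.

### 4.3 Dependent Errors

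Theorem 2(a) does not need iid errors. It is enough that the errors have mean 0, uniformly integrable squares, and a covariance matrix of bounded norm, and that $\lambda_{\min}(n^{-1}\sum_ie_i^2x_ix_i')$ be bounded away from 0 in probability. Section A.3 gives the reason. No gap between the construction and validation data is needed.

### 4.4 Limitations

As in Shao's theory, consistency is for fixed $\beta$ and is not uniform. The grid rule converges slowly when $z_i$ has many coordinates, and in finite samples the groups depend on the scaling of the variables. Finally, the criterion is inflated on purpose. It is intended for selection and should not be reported as an unbiased estimate of prediction error.

## 5. A NUMERICAL COMPARISON

Suppose that exactly one predictor is redundant. By Theorem 3(a), the limiting error rate is $P(\chi^2_1>\lambda)$ when $\lambda_n\to\lambda$. Table 1 gives these limits for small $n_v$; they are not simulation results. The last row solves $1+n/n_c=2n_v$ for the validation fraction at which a balanced collection satisfying (2.7) has the same limit.

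*Table 1. Limiting Error Rates With One Redundant Predictor*

| $n_v$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Balanced leave-$n_v$-out | .157 | .157 | .157 | .157 | .157 |
| NNCV$(n_v)$ | .157 | .046 | .014 | .005 | .002 |
| Equivalent balanced fraction | 0 | 2/3 | 4/5 | 6/7 | 8/9 |

## APPENDIX: PROOFS

### A.1 Preliminaries

Let $\Pi_\alpha=H^{-1/2}X'P_\alpha XH^{-1/2}$. This is an orthogonal projection of rank $d_\alpha$ in $\mathbb R^p$, and nested models give nested projections. Define

$$u_{i\alpha}=\Pi_\alpha H^{-1/2}x_ir_{i\alpha},$$

and write $u_i$ for its value in the largest model. Then $\sum_iu_{i\alpha}=0$ and $g_{\alpha,s}'H_\alpha^{-1}g_{\alpha,s}=\|\sum_{i\in s}u_{i\alpha}\|^2$. Under (2.2) and (2.7), the identity (2.5) becomes

$$n\hat\Gamma_\alpha=\mathrm{RSS}_\alpha+(1+o_p(1))\frac n{n_c}\Big(1+\frac n{n_c}\Big)\frac n{n_vb}\sum_{s\in\mathcal B}\Big\|\sum_{i\in s}u_{i\alpha}\Big\|^2. \tag{A.1}$$

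We use two standard facts. If $\mathcal M_\alpha$ is in Category I, then $\|(I-P_\alpha)X\beta\|^2\ge\lambda_{\min}(H)\sum_{j\notin\alpha}\beta_j^2$, so for some $c>0$

$$\mathrm{RSS}_\alpha\ge e'e+cn+O_p(\sqrt n). \tag{A.2}$$

If $\gamma\subsetneq\alpha$ are both in Category II, then Lindeberg's theorem and $\max_iw_i\to0$ give

$$\mathrm{RSS}_\gamma-\mathrm{RSS}_\alpha=e'(P_\alpha-P_\gamma)e\ \to\ \sigma^2\chi^2_{d_\alpha-d_\gamma}\quad\text{in law}. \tag{A.3}$$

**Lemma 1.** Suppose that (2.2) and (2.3) hold.

(a) For $\mathcal M_\alpha$ in Category II, $\sum_i\|u_{i\alpha}-\Pi_\alpha u_i\|^2=o_p(1)$. Also $\sum_iu_iu_i'=\sigma^2I_p+o_p(1)$.

(b) If $I$ is a random set with $|I|=o_p(n)$, then $\sum_{i\in I}\|u_i\|^2=o_p(1)$.

(c) If $N\to\infty$, then the grid rule gives a neighbor partition.

(d) For a neighbor partition, $nW(u)=o_p(1)$, and the vectors $U_j=k^{-1/2}\sum_{i\in G_j}u_i$ satisfy $\sum_jU_jU_j'=\sigma^2I_p+o_p(1)$.

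*Proof.* Let $v_i=H^{-1/2}x_ie_i$. In Category II,

$$\sum_i\|u_{i\alpha}-\Pi_\alpha v_i\|^2\le\max_iw_i\,\|P_\alpha e\|^2=o_p(1).$$

This proves the first assertion and lets us replace $u_i$ by $v_i$ in the others. Each entry of $\sum_iv_iv_i'-\sigma^2I_p$ is a weighted sum of the iid centered variables $e_i^2-\sigma^2$. The weights are bounded in absolute value by $w_i$, where $\sum_iw_i=p$ and $\max_iw_i\to0$. The weak law of large numbers completes (a).

Let $m_i=(1+\|x_i\|^2)(1+e_i^2)$. By (2.3),

$$\lim_{M\to\infty}\sup_n\frac1n\sum_iE\,m_i1(m_i>M)=0. \tag{A.4}$$

Both $n\|v_i\|^2$ and $\|z_i\|^2$ are at most a constant times $m_i$. Part (b) follows from $\sum_{i\in I}m_i\le M|I|+\sum_im_i1(m_i>M)$.

For (c), each cell has squared diameter $4q/L$. Fewer than $kL^q$ points of the cube are left over, and each has squared norm at most $qL$. Hence

$$W(z)\le\frac{4q}L+\frac{qL^{q+1}}N+\frac1n\sum_i\|z_i\|^21(\|z_i\|^2>L). \tag{A.5}$$

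The first two terms are $O(1/L)$, and the third is $o_p(1)$ by (A.4).

For (d), write $x_ie_i=f(z_i)$ with $f(x,y)=x(y-x'\beta)$. Multiply $f$ by a smooth compactly supported cutoff that equals 1 on $\|z\|^2\le M$, and let $\ell_M$ be the Lipschitz constant of the product. Since

$$W(a)=(2nk)^{-1}\sum_j\sum_{i,l\in G_j}\|a_i-a_l\|^2$$

and $W^{1/2}$ is a seminorm,

$$W(f(z))^{1/2}\le\ell_MW(z)^{1/2}+\Big\{\frac1n\sum_i\|x_ie_i\|^21(\|z_i\|^2>M)\Big\}^{1/2}. \tag{A.6}$$

Let $n\to\infty$ and then $M\to\infty$. By (A.4), $W(f(z))=o_p(1)$, so $nW(v)=o_p(1)$. Finally, $\sum_iu_iu_i'-\sum_jU_jU_j'$ is nonnegative definite with trace $nW(u)$. ∎

### A.2 Proof of Theorem 1

Let $\alpha=\alpha_*\cup\{j\}$ with $j\notin\alpha_*$, let $a$ be the $j$th column of $X$, and let $a^\perp=(I-P_*)a$. On the event $\kappa\le\Lambda$ we have $H_\alpha\le\Lambda C_{\alpha,s}$ for every $s\in\mathcal B$.

(a) Condition on a collection with $\kappa\le\Lambda$. Both models are correct, so $\hat\Gamma_\alpha-\hat\Gamma_*=e'Ae$ for a nonrandom symmetric $A$. Let $\tilde a_s$ be the vector of prediction errors on $s$ when $a$ is treated as the response and $\mathcal M_*$ is fitted on $s^c$. Then

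$$\hat y_{\alpha,s^c}=\hat y_{*,s^c}+\hat\gamma_s\tilde a_s,$$

where $\hat\gamma_s$ is the coefficient of $a$ in the fit of $\mathcal M_\alpha$ on $s^c$. This coefficient has mean 0 and is uncorrelated with $y_s-\hat y_{*,s^c}$. Its variance is

$$\sigma^2(C_{\alpha,s}^{-1})_{jj}\le\Lambda\sigma^2(H_\alpha^{-1})_{jj}=\Lambda\sigma^2/\|a^\perp\|^2.$$

With $\tau=(n_vb)^{-1}\sum_s\|\tilde a_s\|^2$, it follows that $\operatorname{tr}A\le\Lambda\tau/\|a^\perp\|^2$.

If $\tau=0$, then the two models tie and $\mathcal M_*$ is not selected. Otherwise evaluate the quadratic form at $e=a^\perp$. There $\mathcal M_\alpha$ predicts without error and $\mathcal M_*$ has errors $\tilde a_s$, so $(a^\perp)'Aa^\perp=-\tau$. Thus the smallest eigenvalue $-\mu$ of $A$ satisfies $\mu\ge\tau/\|a^\perp\|^2>0$, and $\operatorname{tr}A\le\Lambda\mu$. Diagonalizing $A$ gives

$$e'Ae/\sigma^2\le\mu(1+\Lambda-\xi_1^2)+R,\qquad R=\sum_{l\ge2}\mu_l(\xi_l^2-1),$$

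where the $\mu_l$ are the other eigenvalues and the $\xi_l$ are iid $N(0,1)$.

We finish by the fourth moment method (Berger 1997). Since

$$ER^4=12\Big(\sum\mu_l^2\Big)^2+48\sum\mu_l^4\le15(ER^2)^2,$$

Hölder's inequality gives $(E|R|)^2\ge ER^2/15$. Since $ER=0$, the Cauchy–Schwarz inequality gives $(E|R|)^2\le4ER^2\,P(R\le0)$. Hence $P(R\le0)\ge1/60$. As $R$ and $\xi_1$ are independent, (a) follows.

(b) On the event $\kappa\le\Lambda$ we have $M_{\alpha,s}\le(\Lambda+\Lambda^2)H_\alpha^{-1}$. By (2.5), (2.6), and Lemma 1(a),

$$n\hat\Gamma_\alpha-\mathrm{RSS}_\alpha\le(\Lambda+\Lambda^2)\frac{n_c}{n-1}\sum_i\|u_{i\alpha}\|^2\le(\Lambda+\Lambda^2)d_\alpha\sigma^2+o_p(1).$$

Since $n\hat\Gamma_*\ge\mathrm{RSS}_*$, the result follows from (A.3). ∎

### A.3 Proof of Theorem 2

Fix a numbering of the groups, and let $\pi$ be the uniform random permutation that renumbers them. For vectors $V_1,\dots,V_N$ that sum to 0, define

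$$T(V)=\frac{N(N-1)}{N_vN_c}\cdot\frac1b\sum_{t\in\mathcal D}\Big\|\sum_{j\in t}V_{\pi(j)}\Big\|^2.$$

Then $T^{1/2}$ is a seminorm. By (2.6), $E_\pi T(V)=\sum_j\|V_j\|^2$, where $E_\pi$ is the expectation given the data and the groups.

Let $\mathcal M_\alpha$ be in Category II and let $U_{j\alpha}=k^{-1/2}\sum_{i\in G_j}u_{i\alpha}$. By the Cauchy–Schwarz inequality and Lemma 1(a), $\sum_j\|U_{j\alpha}-\Pi_\alpha U_j\|^2=o_p(1)$. Hence $T(U_\alpha)=T(\Pi_\alpha U)+o_p(1)=O_p(1)$, and (A.1) gives

$$n\hat\Gamma_\alpha=\mathrm{RSS}_\alpha+\lambda_n\{T(\Pi_\alpha U)+o_p(1)\}, \tag{A.7}$$

where $\lambda_n=k(1+n/n_c)$ lies between $n/N_c$ and $2n/N_c$. By the Pythagorean theorem,

$$n(\hat\Gamma_\alpha-\hat\Gamma_*)=-e'(P_\alpha-P_*)e+\lambda_n\{T((\Pi_\alpha-\Pi_*)U)+o_p(1)\}. \tag{A.8}$$

**Lemma 2.** For any nonrandom unit vectors $h=h_n$, $T(h'U)$ is bounded away from 0 in probability.

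*Proof.* Put $a_j=h'U_j/\{\sum_l(h'U_l)^2\}^{1/2}$. By Lemma 1(d), it suffices to show that $P\{T(a)\le\epsilon_n\}\to0$ whenever $\epsilon_n\to0$, and we may argue along subsequences.

Let $\nu=N_vN_c/N$. Because $N_c\to\infty$, we may assume that either $\nu\to\infty$ or $N_v$ is constant. Set $M_n=\nu^{1/2}$ in the first case and $M_n=N^{1/4}$ in the second. At most $N/M_n$ groups have $Na_j^2>M_n$, and $(h'U_j)^2\le\sum_{i\in G_j}\|u_i\|^2$. So Lemma 1(b) gives

$$\sum_ja_j^2\,1(Na_j^2>M_n)\to0 \tag{A.9}$$

in probability, and almost surely along a further subsequence. Condition on data and groups for which (A.9) holds. Write $T(a)=b^{-1}\sum_tZ_t^2$, where $Z_t$ is $\sum_{j\in t}a_{\pi(j)}$ standardized to have variance 1. The $Z_t$ have a common distribution.

Suppose that $\nu\to\infty$. The central limit theorem for simple random sampling (Hájek 1960) states that $Z_t\to N(0,1)$ in law if $N_v,N_c\to\infty$ and $\sum_ja_j^21(Na_j^2>\epsilon\nu)\to0$ for every $\epsilon>0$. The last condition follows from (A.9). If $T(a)\le\epsilon_n$, then at least half of the $Z_t^2$ are at most $2\epsilon_n$. Hence, by Markov's inequality,

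$$P\{T(a)\le\epsilon_n\}\le2P(Z_t^2\le2\epsilon_n)\to0.$$

Suppose that $N_v$ is constant. For large $N$, $Z_t^2\le2N\sum_{j\in t}a_{\pi(j)}^2$. Let $Y_t=Z_t^2$ if $Na_{\pi(j)}^2\le M_n$ for all $j\in t$, and let $Y_t=0$ otherwise. Then $0\le Y_t\le2N_vM_n$ and

$$E_\pi(Z_t^2-Y_t)\le2\sum_{j,l\in t}E_\pi\,Na_{\pi(j)}^2\,1(Na_{\pi(l)}^2>M_n)\to0,$$

because the terms with $j=l$ equal the sum in (A.9) and the others are $O(1/M_n)$. Thus $E_\pi Y_t\to1$.

By regularity, each $t$ meets at most a fraction $N_v^2/N$ of the sets in $\mathcal D$. For disjoint $t$ and $t'$, the images under $\pi$ are distributed as two independent samples conditioned to be disjoint, an event of probability at least $1-N_v^2/N$. So $\operatorname{cov}(Y_t,Y_{t'})=O(M_n^2/N)$. Therefore $b^{-1}\sum_tY_t$ has variance $O(M_n^2/N)\to0$, and $T(a)\ge1+o_p(1)$. ∎

*Part (a).* Here $\lambda_n\to\infty$ and $\lambda_n=o(n)$. By (A.7), $n\hat\Gamma_*=e'e+o_p(n)$. Since penalties are nonnegative, (A.2) eliminates Category I. For $\alpha\ne\alpha_*$ in Category II, choose a unit vector $h$ in the range of $\Pi_\alpha-\Pi_*$. Then $T((\Pi_\alpha-\Pi_*)U)\ge T(h'U)$. By Lemma 2, (A.8) is positive with probability tending to 1.

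This argument used the error distribution only through (A.4), the bound $\|P_\alpha e\|=O_p(1)$, and the fact that the eigenvalues of $\sum_iv_iv_i'$ are bounded away from 0 and $\infty$ in probability. All three hold under the conditions of Section 4.3, which proves the claim made there.

*Part (b).* Suppose that $\lambda_n\le\Lambda$ along a subsequence, and take $d_\alpha=d_*+1$, so that $\Pi_\alpha-\Pi_*=hh'$. Given the data and the groups, Markov's inequality shows that

$$T(h'U)\le2\sum_j(h'U_j)^2=2\sigma^2+o_p(1)$$

with probability at least $1/2$. By (A.8) and (A.3), the error rate is at least $\frac12P(\chi_1^2>2\Lambda)+o(1)$ along the subsequence.

*Part (c).* By (2.3), the maximum of $\sum_{i\in s}\|x_i\|^2$ over all sets of a given size $o(n)$ is $o(n)$. This gives (2.7) when $n_v/n\to0$, uniformly over all collections.

With $K$ folds, let $A_j=n^{-1}\sum_{i\in G_j}x_ix_i'$. For each fold, $C_s/n$ is the sum of a simple random sample of the $A_j$. It has mean $(n_c/n)H/n$, and the variances of its entries sum to at most $\sum_j(\operatorname{tr}A_j)^2$. This tends to 0 because $k=o(n)$. Apply Chebyshev's inequality to each of the $K$ folds. ∎

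### A.4 Proof of Theorem 3

If $\mathcal D$ is balanced, then (2.6) gives $T(\Pi_\alpha U)=\sum_j\|\Pi_\alpha U_j\|^2$. Part (a) follows from (A.7) and Lemma 1(d).

For (b), define $S(f)=n(bn_v^2)^{-1}\sum_s\|\sum_{i\in s}f_i\|^2$. The Cauchy–Schwarz inequality and regularity give $S(f)\le\sum_i\|f_i\|^2$. Condition (2.7) holds uniformly, so by (A.1) and Lemma 1(a) the penalty is $2n_v\{S(\Pi_\alpha u)+o_p(1)\}$, uniformly over regular collections. Moreover,

$$S(\Pi_\alpha u)-S(\Pi_*u)=S((\Pi_\alpha-\Pi_*)u)\le\sum_i\|(\Pi_\alpha-\Pi_*)u_i\|^2=(d_\alpha-d_*)\sigma^2+o_p(1).$$

For (c), let $p_n$ be the probability that $e'(P_\alpha-P_*)e<2n_v(d_\alpha-d_*)\sigma^2$ for all $\alpha\supsetneq\alpha_*$. The limit laws in (A.3) are continuous. Hence, by (b), any rule selects $\mathcal M_*$ with probability at most $p_n+o(1)$. By (a) and (A.2), the NNCV$(n_v)$ does so with probability $p_n+o(1)$. If $d_*<p$, then $1-p_n\ge P(\chi^2_1>2n_v)+o(1)$. Applying this along a subsequence on which $n_v$ is constant proves the last assertion. ∎

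### A.5 Proof of Theorem 4

Condition on the data and the groups. A fold $s$ contains one uniformly chosen member of each group, independently across groups. Thus $\sum_{i\in s}u_i$ has mean 0 and total variance $nW(u)/K=o_p(1)$. Likewise $n^{-1}\sum_{i\in s}x_ix_i'$ has mean $H/(nK)$ and total variance at most $n^{-2}\sum_i\|x_i\|^4\to0$, so (2.7) holds.

By (A.1), the penalty of the largest model is $o_p(1)$. Every other model has a nonnegative penalty. By (A.2) and (A.3), its residual sum of squares exceeds that of the largest model by an amount bounded away from 0 in probability. ∎

### A.6 Proof of Theorem 5

Let $\eta=n^{-2/5}$. The sample mean of a fixed polynomial in finitely many of the variables $x_{ij},e_i$ has $(2m)$th central moment $O(n^{-m})$ for every $m$. It is therefore within $\eta$ of its expectation except with probability $O(n^{-m/5})$. There are only polynomially many candidate models. So, with probability tending to 1, all sample moments of order at most 6 of all the vectors $(x_{i\alpha},x_{i\alpha_*},e_i)$ are within $\eta$ of their expectations, and all $|x_{ij}|$ and $|e_i|$ are at most $\log n$. We work on this event. All bounds are uniform in $\alpha$ and in sets $s$ of size $n_v$.

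We have $H_\alpha/n=I+O(\eta)$ and $C_{\alpha,s}/n=I+O(\eta)$, whence $nM_{\alpha,s}=2I+O(\eta)$. In Category I,

$$\hat\Gamma_\alpha\ge\mathrm{RSS}_\alpha/n=\sigma^2+\sum_{j\notin\alpha}\beta_j^2+o(1). \tag{A.10}$$

In Category II, $r_{i\alpha}-e_i=O(\eta\log n)$. Therefore

$$g_{\alpha,s}=\sum_{i\in s}x_{i\alpha}e_i+O(n_v\eta\log^2n),$$

and the sum on the right is $O(n_v\log^2n)$. Define

$$\xi_j=\frac{\sum_ix_{ij}e_i}{\|e\|},\qquad Q_j(\mathcal B)=\frac2{n_vb}\sum_{s\in\mathcal B}\Big(\sum_{i\in s}x_{ij}e_i\Big)^2.$$

Given $e$, the $\xi_j$ are iid $N(0,1)$, so $\max_{j>d_*}\xi_j^2=(2+o_p(1))\log p$. It follows that $e'P_\alpha e=\sigma^2\sum_{j\in\alpha}\xi_j^2+o_p(1)$. Since $n_v\eta\log^4n\to0$, (2.5) gives

$$n\hat\Gamma_\alpha=e'e+\sum_{j\in\alpha}\{Q_j(\mathcal B)-\sigma^2\xi_j^2\}+o_p(1), \tag{A.11}$$

uniformly over Category II and over all regular collections.

(a) Let $\mathcal B_\alpha$ be the partition used for a model $\mathcal M_\alpha$ in Category II, and let $j\in\alpha$. The analysis of variance identity gives

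$$Q_j(\mathcal B_\alpha)=2n_v\Big\{\frac1n\sum_ix_{ij}^2e_i^2-W\big((x_{ij}e_i)_i\big)\Big\}.$$

Apply (A.5) and (A.6) to $z_i=(x_{i\alpha}',y_i)'$. The sixth sample moments of these vectors are uniformly bounded, so the truncated sums are $O(1/L)$ and $O(1/M)$. The constant $\ell_M$ can be taken independent of $\alpha$. Hence the term $W$ tends to 0 uniformly, and

$$n(\hat\Gamma_\alpha-\hat\Gamma_*)=\sigma^2\sum_{j\in\alpha\setminus\alpha_*}(2n_v-\xi_j^2)+o_p(n_v).$$

If $\liminf n_v/\log p>1$, then all these differences with $\alpha\ne\alpha_*$ are positive with probability tending to 1. Also $\hat\Gamma_*\to\sigma^2$ in probability, so (A.10) eliminates Category I. If $\limsup n_v/\log p<1$, then adding the redundant predictor with the largest $\xi_j^2$ makes the difference negative with probability tending to 1.

(b) Let $J=\{j>d_*:\xi_j^2>9\}$. With probability tending to 1, $|J|\ge p/1000$. For each set $s$ of size $n_v$, write

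$$\sum_{i\in s}x_{ij}e_i=\|e_s\|\big\{\rho_s\xi_j+(1-\rho_s^2)^{1/2}\zeta_{js}\big\},\qquad\rho_s=\|e_s\|/\|e\|.$$

Given $e$ and all the $\xi_j$, the $\zeta_{js}$ are iid $N(0,1)$ in $j$ for each fixed $s$. There are at most $n^{n_v}=\exp\{o(p)\}$ sets $s$, and $P(\chi^2_m>2m)\le\exp(-.15m)$. So, with probability tending to 1, $\sum_{j\in J}\zeta_{js}^2\le2|J|$ for all $s$ simultaneously. Also $\max_{j,s}\rho_s|\xi_j|=o_p(1)$. Therefore, uniformly over regular collections,

$$\frac1{|J|}\sum_{j\in J}Q_j(\mathcal B)\le\frac{4+o_p(1)}{n_vb}\sum_{s\in\mathcal B}\|e_s\|^2=4\sigma^2+o_p(1).$$

Every regular collection thus has some $j\in J$ with $Q_j(\mathcal B)-\sigma^2\xi_j^2\le-5\sigma^2+o_p(1)$. By (A.11), it prefers $\alpha_*\cup\{j\}$ to $\alpha_*$. ∎
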